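# Unsupervised Opinion Aggregation – The Exact Cost of Pseudo Competences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who never sees the ground truth can score each expert by agreement with the majority of the others. Sevüktekin and Singer put these scores into the naïve Bayes rule. For balanced committees with a consistent majority vote, they showed that a potential attached to the resulting rule approaches that of the optimal rule. Potentials determine error exponents only up to constant factors, and this paper compares the error probabilities themselves. We prove two finite-committee inequalities, find the exact worst-case loss in the exponent, and show how far the balance assumption can be relaxed. We then give a necessary and sufficient condition for the ratio of the two error probabilities to tend to one, with exact or estimated scores. For a balanced, consistent committee of $N$ experts, this ratio can grow like $\exp(N^{b+o(1)})$ for any $b\in(0,1)$. A second round of scoring removes the loss, even when the majority vote is not consistent.

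**Index Terms:** Opinion aggregation, pseudo naïve Bayes rule, error exponents, exact asymptotics.

## I. Introduction

Systems that combine the answers of annotators, sensors or classifiers often have no way to check those answers. The reliability of each source must then be learned from the other sources, whose mistakes distort what is learned. The basic question is how much this distortion adds to the probability of a wrong decision.

When the competences of independent experts are known, the best rule is the naïve Bayes (NB) weighted vote [2]. Berend and Kontorovich [3] showed that its error exponent is within constant factors of a committee potential $\Phi$. Gao, Lu and Zhou [4] identified the exact exponent, and their bounds were refined in [5], [6].

Unknown competences can be estimated by expectation maximization [7], [8], by spectral methods [9], or from correlations within triples of experts [10]. A plug-in rule attains the optimal exponent if the $\ell_1$ error of its log-probabilities is small compared with that exponent [4, Theorem 4.1]. Inaccurate weights have also been studied through the exponents of mismatched tests [11] and through additive losses in accuracy [12]. These guarantees do not determine the ratio of two exponentially small error probabilities.

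A simpler approach scores the experts against the majority vote. Li, Yu and Zhou [13] bounded the error of such a rule with linear weights. Sevüktekin and Singer [1] used log-odds weights and left each expert out of its own reference vote, which gives the *pseudo naïve Bayes* (PNB) rule. Their main theorem bounds the ratio $\tilde\Phi/\Phi$ of two potentials from below, with a loss linear in the error of the majority vote. They read this as asymptotic optimality of the rule.

This paper replaces that theorem by sharp statements about error probabilities. Section II defines the problem, and Section III describes the distortion of the weights. Section IV bounds the error of any weighted vote relative to the optimum, with the Euclidean norm in place of the $\ell_1$ norm of [4]. Section V contains the main results: a bound for every committee (Theorem 2), the exact worst-case exponent (Theorem 3), and the asymptotics of the error ratio (Theorem 4). Section VI treats weights learned from finitely many tasks. Section VII gives a committee that satisfies the hypotheses of [1] and has a diverging error ratio. The appendices contain the proofs.

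## II. Notation, Background, and Problem Definition

### A. Notation

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. Ties are broken by independent fair coins, so we write
$$\chi(y)=\mathbb 1(y<0)+\tfrac12\mathbb 1(y=0).$$
Limits are taken along arbitrary sequences of finite committees, with the index suppressed. The initial segments of one infinite committee, used in [1], are a special case. Positive constants $c,C$ may change from line to line. They depend only on parameters that are held fixed, such as $\gamma$ below.

### B. Background

We use the model of [1]. A state $Y$ is uniform on $\{\pm1\}$, and $N\ge2$ experts report $X_i=Y\eta_i$. The signs $\eta_i$ are independent of each other and of $Y$, with $\mathbb P(\eta_i=1)=p_i=1-q_i\in(0,1)$. Different tasks are independent copies of this experiment.

The vote $\operatorname{sign}(v\cdot X)$ has error probability
$$R(v)=\mathbb E\,\chi(v\cdot\eta),$$
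which is unchanged by positive scaling of $v$. Put
$$h_i=\tfrac12\log\frac{p_i}{q_i},\qquad \theta_i=p_i-q_i=\tanh h_i,\qquad \sigma=\|h\|,$$
$$I=\sum_i\log\cosh h_i,\qquad \Phi=\sum_i\theta_ih_i .$$
The minimum error over all rules is $P_{\rm NB}=R(h)$. It satisfies [4]–[6]
$$\tfrac12e^{-I-\sigma}\le P_{\rm NB}\le\tfrac12e^{-I}.\tag{1}$$

Let $V$ denote the majority vote and $\epsilon$ its error probability. Let $q_{\setminus i}$ be the error probability of the majority vote $V(X_{\setminus i})$ of the peers of expert $i$, and put $\bar\epsilon=\max_iq_{\setminus i}$.

**Definition 1 (Balance and Consistency).** For $\gamma\in(0,1/2)$, a committee is *$\gamma$-balanced* if every $p_i$ lies in $[\gamma,1-\gamma]$. Equivalently, $\|h\|_\infty\le H:=\frac12\log\frac{1-\gamma}{\gamma}$. We write $L=\max(1,H)$. A sequence of committees is *consistent* if $\epsilon\to0$.

Every finite committee is $\gamma$-balanced for some $\gamma$. For fixed $\gamma$ we have $\Phi\asymp I\asymp\sigma^2$. Consistency forces $\sigma\to\infty$, by (1), $I\le\sigma^2/2$ and $P_{\rm NB}\le\epsilon$.

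### C. Optimality of Unsupervised Aggregation

The *pseudo competence* of expert $i$ is $\tilde p_i=\mathbb P(X_i=V(X_{\setminus i}))$. The PNB rule uses the weights $\tilde h_i=\frac12\log\frac{\tilde p_i}{1-\tilde p_i}$. Its error is $P_{\rm PNB}=R(\tilde h)$ and its potential is $\tilde\Phi=\sum_i\theta_i\tilde h_i$. In terms of the peers' errors, the main result of [1] (Theorem 2 and Corollary 1 there) states that, for $\bar\epsilon<1/2$,
$$\frac{\tilde\Phi}{\Phi}\ge1-\frac{\sinh 2H}{2H}\cdot\frac{\bar\epsilon}{1/2-\bar\epsilon}.\tag{2}$$

We call a rule with error $P$ *exponent-optimal* if $\log P/\log P_{\rm NB}\to1$, and *ratio-optimal* if $P/P_{\rm NB}\to1$. The second property implies the first. The bounds of [1], [3] relate potentials to exponents only within constant factors, so combining them with (2) gives neither.

## III. Distortion of Weights by Pseudo Competences

Independence gives $2\tilde p_i-1=(1-2q_{\setminus i})\theta_i$, as observed in [1]. Hence
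$$\tilde h_i=g_{q_{\setminus i}}(h_i),\qquad g_\alpha(x):=\operatorname{artanh}\big((1-2\alpha)\tanh x\big).$$

**Proposition 1.** *The following hold.*

1. *Shrinkage: for $\alpha\in(0,1/2)$, the ratio $g_\alpha(x)/x$ lies in $(0,1-2\alpha]$ and strictly decreases in $|x|$ and in $\alpha$.*
2. *Continuity: $|g_\alpha(x)-g_{\alpha'}(x)|\le|\alpha-\alpha'|\,|\sinh2x|$ for $\alpha,\alpha'\in[0,1]$.*
3. *Comparison of peers: every committee satisfies $q_iq_{\setminus i}\le\epsilon$ and $\sum_ip_iq_i(q_{\setminus i}-\epsilon)^2\le\epsilon$.*

Shrinking all weights by one factor changes no decision. The distortion that matters is therefore the part orthogonal to $h$. Let $\Pi$ be the orthogonal projection onto $h^\perp$.

**Definition 2 (Heterogeneity).** The *heterogeneity* of a committee is
$$\Delta=\min_{\lambda\in\mathbb R}\sum_i(\sinh2h_i-\lambda h_i)^2,\qquad\text{where }\ \sinh 2h_i=\frac{p_i-q_i}{2p_iq_i}.$$

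It vanishes exactly when all nonzero $|h_i|$ are equal.

**Proposition 2.** *Fix $\gamma$. Along a consistent sequence of $\gamma$-balanced committees, $u=\tilde h-h$ satisfies $|u_i|\le C\epsilon|h_i|$ and*
$$\|\Pi u\|=(1+O(\epsilon))\,\epsilon\sqrt\Delta+O(\sqrt\epsilon).$$

Both propositions are proved in Appendix A.

## IV. Naïve Bayes Decision Rule and Its Stability

The results of this section apply to any weights, however they are obtained.

**Theorem 1.** *Consider a $\gamma$-balanced committee and $v\in\mathbb R^N$.*

1. *If $v_i=t_ih_i$ with all $t_i\in[r,1]$, where $0<r<1$, then $R(v)\le P_{\rm NB}^{\,r}$.*
2. *If $\|v-h\|\le\tau$, then $R(v)\le P_{\rm NB}\exp\big(\tau^2/2+13\tau\sqrt L\big)$.*

Neither bound involves $N$, and the first does not involve $\gamma$. For fixed $\gamma$ and $I\to\infty$, the second gives exponent optimality as soon as $\|v-h\|^2=o(I)$. For bounded weights this is a weaker requirement than the condition $\|v-h\|_1=o(I)$ of [4]. It also gives ratio optimality when $\|v-h\|\to0$.

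The leading term $\tau^2/2$ is exact for perturbations that are orthogonal to $h$ and spread over many experts. One part of that statement needs an arithmetic condition.

**Definition 3 (Nonlattice Committees).** A sequence of committees with $\sigma\to\infty$ is *nonlattice* if, for all $0<a<b$,
$$\frac1{\log\sigma}\min_{a\le t\le b}\sum_i\sin^2(th_i)\to\infty .$$

For fixed $\gamma$, this holds if two fixed weights with an irrational ratio are each held by a positive fraction of the experts.

**Proposition 3.** *Fix $\gamma$ and consider $\gamma$-balanced committees with $\sigma\to\infty$. Suppose that $\|v-h\|_\infty\to0$ and $\|v-h\|=o(\sigma)$. Put $\tau=\|\Pi(v-h)\|$.*

1. *$R(v)/P_{\rm NB}\to1$ if and only if $\tau\to0$.*
2. *If $\tau\to\infty$, then $\log(R(v)/P_{\rm NB})\sim\tau^2/2$.*
3. *If $\tau\to\tau_0<\infty$, then $R(v)/P_{\rm NB}$ is bounded. For nonlattice committees it tends to $e^{\tau_0^2/2}$.*

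The proofs are in Appendices B and C. They start from the change of measure used in [4], [6]. They also use three classical techniques: Esseen's smoothing method [14], exponential tilting as in [15], and the Fourier proof of the local limit theorem [16, Chapter 10].

## V. The Pseudo Naïve Bayes Decision Rule

### A. Arbitrary Committees

For $\alpha\in(0,1/2)$, put $\gamma'=\gamma+\alpha-2\gamma\alpha$ and
$$r(\alpha,\gamma)=\frac{g_\alpha(H)}{H}=\frac{\log((1-\gamma')/\gamma')}{\log((1-\gamma)/\gamma)}.$$

**Theorem 2.** *Every $\gamma$-balanced committee satisfies*
$$P_{\rm PNB}\le P_{\rm NB}\exp\big(\tau^2/2+13\tau\sqrt L\big),\qquad\tau^2=\sum_iq_{\setminus i}^2\sinh^22h_i.\tag{3}$$
*If $\bar\epsilon<1/2$, then also*
$$\min\Big\{\frac{\log P_{\rm PNB}}{\log P_{\rm NB}},\ \frac{\tilde\Phi}{\Phi}\Big\}\ \ge\ r(\bar\epsilon,\gamma)\ \ge\ 1-\bar\epsilon\,\frac{\sinh2H}{H}.\tag{4}$$

Inequality (4) implies (2) and extends it to the true exponents, with no remainder term. The right side of (2) is negative when $\gamma$ is far below $\bar\epsilon$, whereas $r$ is always positive. This lets $\gamma$ tend to zero.

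**Corollary 1.** *Let $\gamma$ vary along the sequence. The PNB rule is exponent-optimal if*
$$\bar\epsilon\to0\quad\text{and}\quad\limsup\frac{\log(1/\gamma)}{\log(1/\bar\epsilon)}\le1.$$

### B. The Worst-Case Exponent

For fixed $\gamma$, the relative loss in potential is at least $2\min_iq_{\setminus i}$ when $\bar\epsilon<1/2$, by Proposition 1. By (3), the relative loss in the true exponent is only $O(\epsilon^2+\epsilon/\sigma)$. The next theorem finds its exact worst case. Define
$$\delta(\alpha,\gamma)=\min_{s\ge0}\ \sup_{0<x\le H}\frac{\log\cosh(x-s\,g_\alpha(x))}{\log\cosh x}.$$

**Theorem 3.** *Fix $\alpha,\gamma\in(0,1/2)$. Every sequence of $\gamma$-balanced committees with $\Phi\to\infty$ and $\epsilon\to\alpha$ satisfies*
$$\liminf\frac{\log P_{\rm PNB}}{\log P_{\rm NB}}\ge1-\delta(\alpha,\gamma).$$
*For some such sequence, with all $p_i\ge1/2$ and $\bar\epsilon\to\alpha$, the ratio converges to $1-\delta(\alpha,\gamma)$. Moreover $\delta(\alpha,\gamma)>0$, and as $\alpha\to0$:*

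1. *for fixed $\gamma$,*
$$\frac{\delta(\alpha,\gamma)}{\alpha^2}\to\min_\lambda\sup_{0<x\le H}\frac{(\sinh2x-\lambda x)^2}{2\log\cosh x}\in(0,\infty);$$
2. *for fixed $\kappa>1$, $\ 1-\delta(\alpha,\alpha^\kappa)\to2/(1+\kappa)$.*

Both conditions of Corollary 1 are therefore sharp in the worst case. A majority error that does not vanish can cost a fixed fraction of the exponent. By a diagonal argument, so can a limit $\kappa>1$ in the second condition, even when $\bar\epsilon\to0$.

### C. The Probability of Error

Under the hypotheses of [1], one explicit quantity governs the error ratio of each individual sequence.

**Theorem 4.** *Fix $\gamma$, consider a consistent sequence of $\gamma$-balanced committees, and put*
$$\Lambda=\tfrac12\,\epsilon^2\Delta .$$

1. *$P_{\rm PNB}/P_{\rm NB}\to1$ if and only if $\Lambda\to0$.*
2. *If $\Lambda\to\infty$, then $P_{\rm PNB}/P_{\rm NB}=\exp\big((1+o(1))\Lambda\big)$.*
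3. *If $\Lambda\to\Lambda_0<\infty$, then $P_{\rm PNB}/P_{\rm NB}$ is bounded. For nonlattice committees it tends to $e^{\Lambda_0}$.*

This identifies the rate of consistency that ratio optimality requires.

**Corollary 2.** *For fixed $\gamma$ and $N\to\infty$, the PNB rule is ratio-optimal on $\gamma$-balanced committees if $\epsilon=o(N^{-1/2})$. If all $p_i\ge1/2$, it suffices that $\epsilon=o((N\log N)^{-1/4})$. In neither statement can $o$ be replaced by $O$.*

The results of this section are proved in Appendices D–F.

## VI. Empirical Rules Based on Pseudo Competences

### A. One Round of Estimation

From $T$ unlabeled tasks, form the weights
$$\hat h_i=\operatorname{artanh}\Big(\frac1T\sum_{t=1}^TX_i(t)\,V(X_{\setminus i}(t))\Big).\tag{5}$$
Here and below, an infinite estimated weight is replaced by $0$. Given these tasks, the error on a new task is $R(\hat h)$. The overall error is $\mathbb ER(\hat h)$.

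This covers adaptive aggregation from past tasks, and block aggregation in which each task is left out of its own weights. We do not analyze the variant that reuses the task being decided.

**Theorem 5.** *In the setting of Theorem 4, suppose that $T/(\log N+N/\Phi)\to\infty$. Then $\log R(\hat h)/\log P_{\rm NB}\to1$ in probability. The three conclusions of Theorem 4 hold in probability for $R(\hat h)/P_{\rm NB}$, with $\Lambda$ replaced by*
$$\Lambda_T=\frac12\,\epsilon^2\Delta+\frac1{8T}\sum_i\frac1{p_iq_i}.$$
*Moreover, $\mathbb ER(\hat h)/P_{\rm NB}\to1$ if and only if $\epsilon^2\Delta\to0$ and $T/N\to\infty$.*

The costs of bias and of sampling thus add. For comparison, the spectral plug-in guarantee of [4, Theorem 4.2], which covers a more general model, asks for at least order $(N/I)^2\log^3N$ tasks and concerns the exponent only.

### B. Two Rounds of Estimation

More tasks cannot reduce the term $\epsilon^2\Delta/2$, but a better reference vote can. Rescoring the experts against an updated vote is the idea behind [7] and the iterative vote of [13]. Here one repetition is enough.

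Take $T$ further tasks. Compute $\hat h^{(2)}$ from them as in (5), with $V(X_{\setminus i})$ replaced by $\operatorname{sign}\big(\sum_{j\ne i}\hat h_jX_j\big)$. The two rounds take $O(NT)$ operations.

**Theorem 6.** *Fix $\alpha,\gamma\in(0,1/2)$. There are $c,C>0$ such that, for every $\gamma$-balanced committee with $\bar\epsilon\le\alpha$ and every $T\ge CN$,*
$$\mathbb ER(\hat h^{(2)})\le\Big(1+Ce^{-c\Phi}+C\sqrt{N/T}\Big)P_{\rm NB}.$$

The two-round rule is therefore ratio-optimal on these committees when $\Phi\to\infty$ and $T/N\to\infty$. This includes every balanced, consistent sequence. By (1), no rule has vanishing error unless $\Phi\to\infty$. Theorems 5 and 6 are proved in Appendix G.

## VII. An Example

Fix $a\in(0,1/2)$. Build an infinite committee by repeating the competences $0.1,0.4,0.6,0.9$. Insert extra experts of competence $0.9$ so that their number $k_N$ among the first $N$ satisfies $0.8\,k_N\sim\sqrt{1.32\,aN\log N}$.

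The sum $\sum_{i\le N}\eta_i$ has mean $0.8k_N+O(1)$ and variance $(0.66+o(1))N$. Its standardized mean is $\sqrt{(2a+o(1))\log N}$, so the Berry–Esseen theorem gives $\epsilon=N^{-a+o(1)}$. The committee is balanced and consistent, and $\tilde\Phi/\Phi\to1$. However, $\Delta\asymp N$, and Theorem 4 gives
$$\frac{P_{\rm PNB}}{P_{\rm NB}}=\exp\big(N^{1-2a+o(1)}\big).$$
The asymptotic optimality asserted in [1] thus holds for the exponent but can fail for the ratio. On the same committee, the two-round rule is ratio-optimal whenever $T/N\to\infty$.

## Appendix A: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $m=1-2\alpha$. Then
$$g_\alpha'(x)=\frac m{1+(1-m^2)\sinh^2x},\qquad\partial_\alpha g_\alpha(x)=\frac{-2\tanh x}{1-m^2\tanh^2x}.$$
For $0<m<1$, the odd function $g_\alpha$ is increasing and strictly concave on $[0,\infty)$, with $g_\alpha'(0)=m$. Together with the sign of $\partial_\alpha g_\alpha$, this gives part 1. Part 2 follows from $|\partial_\alpha g_\alpha(x)|\le|\sinh2x|$.

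Part 3 uses the standard bound on influences by Bessel's inequality [17]. Let $F=\chi(\sum_j\eta_j)$ and $F_i^\pm=\mathbb E[F\mid\eta_i=\pm1]$. Since $\chi$ is nonincreasing,
$$F_i^+\le q_{\setminus i}\le F_i^-,\qquad\epsilon=p_iF_i^++q_iF_i^-.$$
Hence $q_iq_{\setminus i}\le\epsilon$ and $|q_{\setminus i}-\epsilon|\le F_i^--F_i^+$. The variables $(\eta_i-\theta_i)/(2\sqrt{p_iq_i})$ are orthonormal, and their inner products with $F$ are $\sqrt{p_iq_i}(F_i^+-F_i^-)$. Therefore
$$\sum_ip_iq_i(F_i^--F_i^+)^2\le\mathbb EF^2\le\epsilon.\qquad\blacksquare$$

*Proof of Proposition 2.* Proposition 1 gives $q_{\setminus i}\le\epsilon/\gamma$, and so $|u_i|\le C\epsilon|h_i|$. It also shows that $u$ is within distance $O(\sqrt\epsilon)$ of the vector $u'$ with entries $g_\epsilon(h_i)-h_i$.

The function $g_\epsilon(x)$ is analytic and odd in $x$. Thus $g_\epsilon(x)=xG(\epsilon,x^2)$, where $G(\epsilon,z)$ is smooth for $\epsilon$ near $0$ and $z\in[0,H^2]$. We have $G(0,z)=1$ and $\partial_\epsilon G(0,z)=-\phi(z)$, where $\phi(x^2)=\sinh(2x)/x$. The power series of $\phi$ shows that $\phi'\ge4/3$. Consequently $\partial_zG=-\epsilon\phi'(z)(1+O(\epsilon))$, and uniformly in $z,z'$,
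$$G(\epsilon,z)-G(\epsilon,z')=-\epsilon\,(\phi(z)-\phi(z'))\,(1+O(\epsilon)).$$
For a vector with entries $y_i=h_if_i$, Lagrange's identity reads
$$\|\Pi y\|^2=\frac1{2\sigma^2}\sum_{i,j}h_i^2h_j^2(f_i-f_j)^2.$$
Apply it with $f_i=G(\epsilon,h_i^2)-1$ and with $f_i=\phi(h_i^2)$. The second choice gives $\Delta$, so $\|\Pi u'\|=(1+O(\epsilon))\epsilon\sqrt\Delta$. ∎

## Appendix B: Proof of Theorem 1

We use the following consequence of the Berry–Esseen theorem, whose constant for independent summands is less than $1$ [18].

**(BE)** Suppose that a sum of independent terms has variance $s^2$, and each term is within $b$ of its mean. Then the probability of any interval differs by at most $2b/s$ from its probability under the normal law with the same mean and variance.

Let $\xi$ be uniform on $\{\pm1\}^N$ under $\mathbb P_0$. Put $S=h\cdot\xi$ and $Z=\mathbb E_0e^{-|S|}$. The law of $\eta$ has density $e^{S-I}$ with respect to $\mathbb P_0$, so
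$$R(v)=e^{-I}\,\mathbb E_0\big[e^S\chi(v\cdot\xi)\big],\qquad P_{\rm NB}=\tfrac12e^{-I}Z.\tag{6}$$
Jensen's inequality gives $e^{-\sigma}\le Z\le1$, which is (1).

Write $v=h+d$ and $D=d\cdot\xi$, and let $0<\beta\le1$. On $\{S+D\le0\}$ we have $S\le-\beta|S|+(1+\beta)|D|$. This is clear if $S\le0$, and otherwise it follows from $S\le|D|$. The right side is even in $\xi$, and $\chi(y)+\chi(-y)=1$. Hence
$$R(v)\le\tfrac12e^{-I}\,\mathbb E_0\,e^{-\beta|S|+(1+\beta)|D|}.\tag{7}$$

*Proof of Part (1).* Multiply $v$ by $2/(1+r)$, so that $|d_i|\le|h_i|/\lambda$ with $\lambda=(1+r)/(1-r)$. Then
$$\mathbb E_0e^{\lambda|D|}\le2\prod_i\cosh(\lambda d_i)\le2e^I.$$
Take $\beta=r$ in (7) and apply Hölder's inequality:
$$R(v)\le\tfrac12e^{-I}Z^r(2e^I)^{1-r}=P_{\rm NB}^{\,r}.\qquad\blacksquare$$

Part (2) needs control of $D$ on the rare event that $S$ is small.

**Lemma 1.** *For all $a,y\in\mathbb R^N$ and $x\in\mathbb R$,*
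$$\big|\mathbb E_0e^{(a+\mathrm iy)\cdot\xi}\big|\le\exp\Big(\tfrac12\|a\|^2-0.16\sum_j\sin^2y_j\Big),\tag{8}$$
$$\mathbb E_0\big[e^{a\cdot\xi}\,\mathbb 1(|S-x|\le L)\big]\le\frac{9L}{L+\sigma}\,e^{\|a\|^2/2}.\tag{9}$$
*Moreover, for $0<\beta\le1$,*
$$\mathbb E_0e^{a\cdot\xi-\beta|S|}\le\frac{27L}{\beta(L+\sigma)}\,e^{\|a\|^2/2},\qquad Z\ge\frac{0.4\,e^{-5L}L}{L+\sigma}.\tag{10}$$

*Proof.* For real $a$ we have $\cosh^2a\le e^{a^2}$ and $\sinh^2a\le e^{2|a|}/4\le e^{1+a^2}/4$. Since $1-e/4>0.32$,
$$|\cosh(a+\mathrm iy)|^2=\cosh^2a\cos^2y+\sinh^2a\sin^2y\le e^{a^2}(1-0.32\sin^2y).$$
Multiplying over the coordinates gives (8).

The Fejér kernel
$$k_0(y)=\int_{-1}^1(1-|t|)e^{\mathrm ity}\,dt=\frac{4\sin^2(y/2)}{y^2}$$
is nonnegative, and is at least $0.9$ on $[-1,1]$. Bound the indicator in (9) by $k_0((S-x)/L)/0.9$. Use (8) and the inequality $0.16\sin^2y\ge y^2/10$ for $|y|\le1$. The left side of (9) is then at most
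$$\frac{e^{\|a\|^2/2}}{0.9}\int_{-1}^1e^{-t^2\sigma^2/(10L^2)}dt\le\frac{e^{\|a\|^2/2}}{0.9}\min\Big\{2,\frac{\sqrt{10\pi}\,L}{\sigma}\Big\}.$$
This proves (9), because $(2+\sqrt{10\pi})/0.9<9$.

Sum (9) over the intervals $[2kL,2(k+1)L]$, $k\in\mathbb Z$, weighting each by the maximum of $e^{-\beta|x|}$ on it. These weights add up to $2/(1-e^{-2\beta L})\le3/\beta$, which gives the first bound in (10).

If $\sigma\le5L$, the second bound follows from $Z\ge e^{-\sigma}$. Otherwise we use (BE). The standard normal density exceeds $0.24$ on $[-1,1]$, so $\mathbb P_0(|S|\le5L)\ge(2.4-2)L/\sigma$, and the bound follows. ∎

*Proof of Part (2).* We may assume $\tau=\|d\|>0$. Apply (10) with $a=\pm\lambda d$. Since $54/0.4<e^5$, for every $\lambda\ge0$,
$$Z^{-1}\,\mathbb E_0e^{-\beta|S|+\lambda|D|}\le\beta^{-1}e^{10L+\lambda^2\tau^2/2}.\tag{11}$$
If $\tau\ge\sqrt L$, take $\beta=\sqrt L/\tau$ and $\lambda=1+\beta$. By (7),
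$$\log\frac{R(v)}{P_{\rm NB}}\le\log\frac\tau{\sqrt L}+10L+\frac{(\tau+\sqrt L)^2}2\le\frac{\tau^2}2+13\tau\sqrt L.$$
If $\tau<\sqrt L$, take $\beta=1$ and $\lambda=2\sqrt L/\tau>2$. Apply Jensen's inequality under the probability density $e^{-|S|}/Z$. With (7) and (11), it gives
$$\log\frac{R(v)}{P_{\rm NB}}\le\frac2\lambda(10L+2L)=12\tau\sqrt L.\qquad\blacksquare$$

## Appendix C: Proof of Proposition 3

Write $v=(1+b)h+\Pi(v-h)$, where $|b|\le\|v-h\|/\sigma\to0$. Dividing by $1+b$ changes $\tau$ by a factor $1+o(1)$. We may therefore assume
$$v=h+d,\qquad d\perp h,\qquad\|d\|_\infty\to0,\qquad\|d\|=\tau=o(\sigma).$$
Put $U=S+D=v\cdot\xi$. Theorem 1 gives the sufficiency in part 1, the upper bound in part 2, and the boundedness in part 3. By (6) and (10),
$$P_{\rm NB}\le Ce^{-I}/\sigma.\tag{12}$$

Let $\mathbb P_a$ have density proportional to $e^{a\cdot\xi}$. Under it the coordinates are independent, with means $\tanh a_i$. Suppose that $\|a\|_\infty\to0$. Then $S$ and $U$ have variance $(1+o(1))\sigma^2$, and their terms are eventually within $3L$ of their means. Since $20/\sqrt{2\pi}-6>1$, (BE) gives the following fact.

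**(W)** If $S$ or $U$ has bounded mean under $\mathbb P_a$, then it lies in any fixed interval of length $20L$ with $\mathbb P_a$-probability eventually at least $L/\sigma$.

*Proof of Part (2).* The function $J(s)=\sum_i\log\cosh(h_i-sv_i)$ is convex, and
$$\|h-sv\|^2=(1-s)^2\sigma^2+s^2\tau^2.$$
We have $J(1)\le\tau^2/2=o(\sigma^2)$, while $J(1\pm\beta)\ge c\beta^2\sigma^2$ for each fixed $\beta\in(0,1)$. So $J$ has a minimizer $s\to1$.

Put $a=h-sv$. Then $\|a\|_\infty\to0$, and hence
$$J(s)=(1+o(1))\|a\|^2/2\ge(1-o(1))\tau^2/2.$$
Also $\mathbb E_aU=-J'(s)=0$. Apply (6), and (W) on the interval $[-20L,0)$:
$$R(v)=e^{-I+J(s)}\,\mathbb E_a\big[e^{sU}\chi(U)\big]\ge c\,e^{-I+J(s)}/\sigma.$$
Comparison with (12) finishes the proof. ∎

*Proof of Part (1).* By part 2 and passage to subsequences, it suffices to show that $\liminf R(v)/P_{\rm NB}>1$ when $\tau\to\tau_0\in(0,\infty)$. The function $\chi(U)-\chi(S)$ is odd in $\xi$, so (6) gives
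$$R(v)-P_{\rm NB}=e^{-I}\,\mathbb E_0\big[\sinh S\,(\chi(U)-\chi(S))\big]\ge e^{-I}\,\mathbb P_0(S\ge1,\ U<0).\tag{13}$$
The inequality holds because the integrand is nonnegative and $\sinh1>1$.

Let $M=\tau_0^2/2+6$, and fix $\lambda$ with $\lambda\tau_0^2>M+1+20L$. Take $a=-\lambda d$. Orthogonality gives
$$\mathbb E_aS=\sum_ih_i(\lambda d_i-\tanh\lambda d_i)=O(\|d\|_\infty\tau^2)\to0.$$
By (W), the event $W=\{1\le S\le1+20L\}$ has $\mathbb P_a(W)\ge L/\sigma$.

Cover this interval by ten intervals of length $2L$ and use (9). Since $\mathbb E_0e^{-\lambda D}=e^{\lambda^2\tau^2/2+o(1)}$, we get
$$\mathbb E_a\big[e^{\pm(D+\lambda\tau^2)}\mathbb 1_W\big]\le\frac{90L}\sigma\,e^{\tau_0^2/2+o(1)}.$$
As $180e^{-6}<1/2$, Markov's inequality shows that $A=W\cap\{|D+\lambda\tau^2|\le M\}$ eventually has $\mathbb P_a(A)\ge L/(2\sigma)$.

On $A$ we eventually have $S\ge1$ and $U<0$, and the density $d\mathbb P_a/d\mathbb P_0\le e^{\lambda|D|}$ is bounded. Hence $\mathbb P_0(A)\ge c/\sigma$. Now (12) and (13) give the claim. ∎

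*Proof of Part (3).* Define measures $\mu$ on $\mathbb R$ by $\int f\,d\mu=\sigma\,\mathbb E_0[e^{-D}f(U)]$. First let $f(y)=\int\psi(t)e^{\mathrm ity}dt$ be integrable, with $\psi$ continuous and compactly supported. Then
$$\int f\,d\mu=\sigma\int\psi(t)\prod_j\cosh(-d_j+\mathrm itv_j)\,dt.$$
We have $\sum_j\sin^2(tv_j)\ge\frac12\sum_j\sin^2(th_j)-t^2\tau^2$. By (8) and the nonlattice condition, the range $|t|>1/(2L)$ contributes $o(1)$.

In the remaining range put $t=w/\sigma$. By (8), the product has modulus at most $e^{\tau^2/2-w^2/10}$. For fixed $w$, the numbers $z_j=-d_j+\mathrm iwv_j/\sigma$ satisfy $\max_j|z_j|\to0$, $\sum_j|z_j|^2=O(1)$ and $\sum_jz_j^2\to\tau_0^2-w^2$. So the product tends to $e^{(\tau_0^2-w^2)/2}$. Dominated convergence gives
$$\int f\,d\mu\to\sqrt{2\pi}\,\psi(0)\,e^{\tau_0^2/2}=\frac{e^{\tau_0^2/2}}{\sqrt{2\pi}}\int f(y)\,dy.\tag{14}$$

Let $k(y)=k_0(y)+k_0(y+\pi)$, which is at least $c/(1+y^2)$. The limit (14) applies to $k(y)e^{\mathrm i\omega y}$ for every real $\omega$. By Lévy's continuity theorem, the finite measures $k\,d\mu$ converge weakly to $(2\pi)^{-1/2}e^{\tau_0^2/2}k\,dy$.

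For $f(y)=e^y\chi(y)$, the function $f/k$ is bounded and continuous except at $0$. So the limit of $\int f\,d\mu$ is again the last expression in (14). By (6), this says that $\sigma e^IR(v)\to e^{\tau_0^2/2}/\sqrt{2\pi}$. Divide by the same statement for $d=0$. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Proposition 1(2) gives $|\tilde h_i-h_i|\le q_{\setminus i}|\sinh2h_i|$, so (3) follows from Theorem 1(2).

If $\bar\epsilon<1/2$, Proposition 1(1) gives $\tilde h_i=t_ih_i$ with $t_i\in[r,1]$ and $r=r(\bar\epsilon,\gamma)$. Hence $\tilde\Phi\ge r\Phi$, and $P_{\rm PNB}\le P_{\rm NB}^{\,r}$ by Theorem 1(1). The last inequality in (4) is Proposition 1(2) at $x=H$. ∎

*Proof of Corollary 1.* We may assume $\gamma\le1/4$. Along a subsequence on which $\gamma$ is bounded below, (4) gives $r\to1$. Along one on which $\gamma\to0$, the bound $\gamma'\le2\max(\gamma,\bar\epsilon)$ gives
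$$r\ge\min\Big\{1,\frac{\log(1/\bar\epsilon)}{\log(1/\gamma)}\Big\}-o(1)\to1.\qquad\blacksquare$$

## Appendix E: Proof of Theorem 3

Write $g=g_\alpha$, $r=r(\alpha,\gamma)$ and $\delta=\delta(\alpha,\gamma)$. Let
$$K(s,x)=\frac{\log\cosh(x-sg(x))}{\log\cosh x},\qquad K(s,0)=(1-s(1-2\alpha))^2.$$
This function is continuous, and it is convex in $s$. Since $rx\le g(x)\le x$ on $[0,H]$, every minimization over $s$ below can be restricted to $[1,1/r]$. By (1), $-\log P_{\rm NB}\sim I$ along the sequences considered.

*Proof of the Bound.* Let $s$ attain $\delta$. Since $\chi(y)\le e^{-sy}$,
$$\log P_{\rm PNB}\le-I+\sum_i\log\cosh(h_i-s\tilde h_i).$$
With $g(h_i)$ in place of $\tilde h_i$, the sum is at most $\delta I$. By Proposition 1, the two weight vectors differ in norm by at most $C(1+|\epsilon-\alpha|\sigma)=o(\sigma)$. Now use
$$|\log\cosh y-\log\cosh y'|\le(|y|+|y'|)\,|y-y'|$$
and the Cauchy–Schwarz inequality. The replacement changes the sum by $o(\sigma^2)=o(I)$. ∎

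*Proof of Attainment.* By the minimax theorem [19], $\delta=\max_\pi\min_s\int K(s,x)\,\pi(dx)$, where $\pi$ ranges over probability measures on $[0,H]$. The inner minimum is weakly continuous in $\pi$.

Consider finite lists $x_1,\dots,x_k\in(0,H]$, with repetitions allowed, and give $x_j$ mass proportional to $\log\cosh x_j$. Such measures are weakly dense. So for each $\beta>0$ there is a list with
$$\min_s\sum_j\log\cosh(x_j-sg(x_j))\ge(\delta-\beta)I_0,\qquad I_0=\sum_j\log\cosh x_j.\tag{15}$$

Let $z>0$ be the point at which the standard normal upper tail equals $\alpha$. Take $n$ experts of each weight $x_j$, and add $\lfloor(n\sum_j\tanh x_j/z)^2\rfloor$ experts of competence $1/2$. The standardized mean of the vote total tends to $z$, also after any one expert is removed. By (BE), $\epsilon\to\alpha$ and $q_{\setminus i}\to\alpha$ uniformly in $i$.

The added experts have weight zero in both rules. Thus $I=nI_0$ and, uniformly over outcomes,
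$$\tilde h\cdot\eta=B_1+\dots+B_n+o(n),$$
where the $B_l$ are independent copies of $B=\sum_{j\le k}g(x_j)\eta_j$.

The variable $B$ is bounded and takes both signs. Its rate function $\mathcal I(y)=\sup_t(ty-\log\mathbb Ee^{tB})$ is therefore finite and continuous near $0$. Cramér's theorem [20, Theorem 2.2.3] gives, for each $y>0$,
$$\liminf\frac1n\log\mathbb P(B_1+\dots+B_n<-yn)\ge-\mathcal I(-2y).$$
Let $y\to0$ and use (15):
$$\liminf\frac1n\log P_{\rm PNB}\ge\min_s\log\mathbb Ee^{-sB}\ge-(1-\delta+\beta)I_0.$$
A diagonal sequence with $\beta\to0$ attains $1-\delta$. ∎

*Proof of the Properties of $\delta$.* If $\delta=0$, then $g$ is linear on $[0,H]$, contrary to Proposition 1(1).

For fixed $\gamma$ we have $1/r=1+O(\alpha)$. So we may write $s=1+\lambda\alpha$, with $\lambda$ in any sufficiently large fixed interval. Uniformly in $\lambda$ and $x$,
$$x-sg(x)=\alpha(\sinh2x-\lambda x)+O(\alpha^2x).$$
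This gives the first limit, which is positive because $\sinh2x$ is not linear.

Now let $\gamma=\alpha^\kappa$, so that $r\to1/\kappa$. For $s=2/(1+r)$ we have $|x-sg(x)|\le\frac{1-r}{1+r}x$. Convexity of $\log\cosh$ gives
$$\delta\le\frac{1-r}{1+r}\to\frac{\kappa-1}{\kappa+1}.$$
For the reverse bound put $\ell=\frac12\log(1/\alpha)$. Then $H=\kappa\ell+o(1)$, and both $g(\ell)$ and $g(H)$ equal $\ell+O(1)$. Uniformly for bounded $s$,
$$\max\{K(s,\ell),K(s,H)\}=\max\{|1-s|,|1-s/\kappa|\}+o(1)\ge\frac{\kappa-1}{\kappa+1}-o(1).\qquad\blacksquare$$

## Appendix F: Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Consistency gives $\sigma\to\infty$. By Proposition 2, $v=\tilde h$ satisfies the hypotheses of Proposition 3, with $\tau=(1+o(1))\sqrt{2\Lambda}+o(1)$. The three conclusions follow. ∎

*Proof of Corollary 2.* We have $\Delta\le C\sigma^2\le CN$, which gives the first claim.

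If all $\theta_i\ge0$, then $\sigma^2\le C\sum_i\theta_i$. Hoeffding's inequality gives $\epsilon\le\exp(-(\sum_i\theta_i)^2/(2N))$. Hence $\Lambda\le C\epsilon^2\sqrt{N\log(1/\epsilon)}$, which tends to zero when $\epsilon=o((N\log N)^{-1/4})$.

For sharpness, start from $n$ experts. In the first case split them equally among the weights $\pm H,\pm H/2$. In the second case give them all weight $0$. Add $k$ experts of weight $H$ and $k$ of weight $H/2$.

For $k\le n$, the standardized mean of the vote total is of order $k/\sqrt n$ and changes by $O(n^{-1/2})$ when $k$ increases by one. We can therefore choose $k\asymp\sqrt{n\log n}$ so that the normal approximation to $\epsilon$ is asymptotic to $Mn^{-1/2}$ in the first case and to $(n\log n)^{-1/4}$ in the second. For a large constant $M$, (BE) shows that $\epsilon$ has the same order.

The function $\sinh(2x)/x$ takes different values at $H$ and $H/2$. So $\Delta\asymp n$ in the first case and $\Delta\asymp k$ in the second. In both cases $N\sim n$ and $\Lambda\asymp1$, and Theorem 4 rules out ratio optimality. ∎

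## Appendix G: Proofs of Theorems 5 and 6

**Lemma 2.** *Consider a $\gamma$-balanced committee and a vector $b$ with $\|b\|_\infty\le H$. For each $i$, let $\hat b_i$ be the inverse hyperbolic tangent of an average of $T$ independent signs with mean $\tanh b_i$. Any dependence between different $i$ is allowed. Then, for $y>0$,*
$$\mathbb P(\|\hat b-b\|>y)\le2Ne^{-T\gamma^2/2}+2e^{-T\gamma^2y^2/(4N)}.\tag{16}$$
*If $T\ge CN$ and $\|sb-h\|\le x\le1$ for some $s\in(0,2]$, then*
$$\mathbb ER(\hat b)\le\big(1+Cx+C\sqrt{N/T}\big)P_{\rm NB}.\tag{17}$$

*Proof.* Let $\zeta_i$ be the $i$th average minus its mean, so that $\mathbb E\|\zeta\|^2\le N/T$. Hoeffding's lemma gives $\mathbb Ee^{t\zeta_i}\le e^{t^2/(2T)}$. Averaging over a centered normal $t$ of variance $T/2$ gives $\mathbb Ee^{T\zeta_i^2/4}\le\sqrt2$. By convexity,
$$\mathbb E\,e^{T\|\zeta\|^2/(4N)}\le\sqrt2.\tag{18}$$
The event $A=\{\|\zeta\|_\infty\le\gamma\}$ fails with probability at most $2Ne^{-T\gamma^2/2}$. On $A$ all the averages lie in $[-1+\gamma,1-\gamma]$, so $\|\hat b-b\|\le\|\zeta\|/\gamma$. Together with (18), this proves (16).

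By (1), $P_{\rm NB}\ge e^{-CN}$. So for $T/N$ large enough,
$$\mathbb P(A^c)/P_{\rm NB}\le e^{-T\gamma^2/4}\le C\sqrt{N/T}.$$
On $A$, apply Theorem 1(2) to $s\hat b$ with $\tau=x+2\|\zeta\|/\gamma$. It gives $R(\hat b)/P_{\rm NB}-1\le C\tau e^{\tau^2}$. By (18), $\mathbb Ee^{2\tau^2}\le C$ when $T\ge64N/\gamma^2$. Also $\mathbb E\tau^2\le C(x^2+N/T)$. The Cauchy–Schwarz inequality now gives (17). ∎

*Proof of Theorem 5.* Since $\sigma\to\infty$, we have $N\to\infty$. Let $\zeta_i$ be the average in (5) minus its mean, and put $\zeta_i^0=T^{-1}\sum_t\eta_i(t)-\theta_i$. The signs $X_iV(X_{\setminus i})$ and $\eta_i$ differ with probability $q_{\setminus i}\le\epsilon/\gamma$. Hence
$$\mathbb E\|\zeta-\zeta^0\|^2\le\frac{4N\epsilon}{\gamma T}=o(N/T).$$
Since $T/\log N\to\infty$, Hoeffding's inequality gives $\|\zeta\|_\infty\to0$ in probability. By the mean value theorem, uniformly in $i$,
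$$\hat h_i-\tilde h_i=(1+o_P(1))\frac{\zeta_i}{4p_iq_i}.$$
Put $w_i=\zeta_i^0/(4p_iq_i)$. It follows that $\|\hat h-\tilde h-w\|=o_P(\sqrt{N/T})$.

The $w_i$ are independent and centered, with variances $1/(4Tp_iq_i)$ and fourth moments $O(T^{-2})$. Let $\nu=\sum_i1/(4Tp_iq_i)\asymp N/T$. Chebyshev's inequality gives $\|w\|^2=(1+o_P(1))\nu$. It also gives $w\cdot y=O_P(T^{-1/2})=o_P(\sqrt\nu)$ for deterministic unit vectors $y$. With $u=\tilde h-h$,
$$\|\Pi(u+w)\|^2=\|\Pi u\|^2+2w\cdot\Pi u+\|w\|^2-\frac{(w\cdot h)^2}{\sigma^2}=(1+o_P(1))\big(\|\Pi u\|^2+\nu\big).$$
Proposition 2 therefore yields
$$\|\Pi(\hat h-h)\|=(1+o_P(1))\sqrt{2\Lambda_T}+o_P(1).$$
We also have $\|\hat h-h\|_\infty=o_P(1)$ and $\|\hat h-h\|\le C\epsilon\sigma+O_P(\sqrt{N/T})=o_P(\sigma)$. The last bound and Theorem 1(2) give the claim about exponents.

Realize all the samples on one probability space. Every subsequence has a further subsequence along which the preceding estimates hold almost surely. Proposition 3 applies to each such outcome, which proves the three conclusions in probability.

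Finally, $\Lambda_T\to0$ is equivalent to $\epsilon^2\Delta\to0$ together with $T/N\to\infty$. Since $R(\hat h)/P_{\rm NB}\ge1$, convergence of its mean to one implies convergence in probability, and hence $\Lambda_T\to0$. Conversely, let $\Lambda_T\to0$ and put $s=(1+u\cdot h/\sigma^2)^{-1}\to1$. Then $\|s\tilde h-h\|=s\|\Pi u\|\to0$, and (17) applies with $b=\tilde h$. ∎

*Proof of Theorem 6.* If $\sigma$ is bounded by a constant, the claim follows from (1) by enlarging $C$. So assume $\sigma\ge\sigma_0$, where $\sigma_0\ge2$ is a large constant. Then (1) gives $P_{\rm NB}\ge e^{-2\sigma^2}$.

Let $r=r(\alpha,\gamma)$, and choose $\beta\in(0,1]$, depending only on $\alpha$ and $\gamma$, with $r\Phi\ge4\beta\sigma^2$. Let $A=\{\|\hat h-\tilde h\|\le\beta\sigma\}$. By (16) and $\sigma^2\le H^2N$, we have $\mathbb P(A^c)\le e^{-3\sigma^2}$ when $T\ge CN$. Thus $A^c$ contributes at most $e^{-\sigma^2}P_{\rm NB}$ to the error.

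On $A$ we have $\|\hat h\|\le2\sigma$. Since $\|\theta\|\le\sigma$, Proposition 1(1) gives, for every $i$,
$$\sum_{j\ne i}\hat h_j\theta_j\ge r\Phi-H-\beta\sigma^2\ge2\beta\sigma^2.$$
Condition on a first batch of tasks in $A$. By Hoeffding's inequality, the new reference vote for expert $i$ has error $\epsilon_i'\le e^{-\beta^2\sigma^2/2}$. Its correctness is independent of $\eta_i$. The agreement signs of the second round therefore have mean $\tanh b_i$, with $b_i=g_{\epsilon_i'}(h_i)$. By Proposition 1(2),
$$\|b-h\|\le C\sigma e^{-\beta^2\sigma^2/2}\le1.$$
Apply (17) with $s=1$, average over the first batch, and use $\Phi\asymp\sigma^2$. ∎
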